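# Overlap Gradient Push with Irregular Delays: The Exponential Graph Fails, Random Permutations Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap Stochastic Gradient Push (OSGP) gossips over the one-peer exponential graph and lets messages arrive late. Without delays, that graph averages exactly in $\log_2 n$ rounds. We show that if each message may be either on time or one round late, its worst-case averaging time is $n^{\Theta(1)}$. A different schedule removes the problem. On a random directed graph of degree two, push-sum contracts at a rate independent of $n$, simultaneously for all bounded delays, all activation patterns with bounded gaps, and all mixing weights bounded from below. For delays of at most $\tau$ rounds, we prove that the best worst-case averaging time of a one-peer schedule is $(1+\tau/2+o(1))\log_2 n$. For $\tau=1$, unmodified OSGP on a random periodic schedule reaches linear speedup after $O(n^3)$ iterations under every delay pattern.

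## 1. Introduction

Decentralized training replaces exact averaging of models by gossip. Stochastic Gradient Push (SGP) uses the push-sum protocol of Kempe et al. (2003) for this purpose, and the implementation of Assran et al. (2019) owes its speed to two devices. The first is the *one-peer exponential graph*: with $n=2^m$ nodes, node $i$ pushes half of its content to node $i+2^{k \bmod m}$ in round $k$, which produces the exact average after $m$ rounds. The second is *overlap*: a node continues computing while its incoming message is still in transit.

The fastest runs in that paper use both devices, but they are analyzed separately. Exact averaging assumes that no message is late. The convergence theorem allows arbitrary bounded delays, but its constants are exponential in the network diameter, and hence at least polynomial in $n$ on any graph of bounded degree.

We ask how fast the exponential graph averages under the delays that OSGP permits, and whether another schedule does better. Our contributions are the following. 1) We show that delays varying by a single round slow the exponential graph to polynomial time, whereas a uniform delay leaves it polylogarithmic. 2) We prove that sparse random digraphs have a consensus rate independent of $n$ under arbitrary bounded delays and time-varying weights, and we find the optimal leading constant for one-peer schedules. 3) We prove that OSGP with delays of at most one round can match the $O(n^3)$ transient time known for one-peer decentralized SGD without delays.

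For example, suppose that every node alternates between two fixed peers given by two random permutations. For each fixed delay bound, all nodes are then accurate to $\varepsilon$ after $O(\log(n/\varepsilon))$ rounds. This holds even if the delays are chosen by an adversary who knows the permutations. The nodes need no timestamps, no acknowledgments and no knowledge of the delay bound.

## 2. Preliminaries

**Problem formulation.** The nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where node $i$ can sample stochastic gradients of $f_i$.

**Delayed averaging.** We model delays by virtual nodes (Hadjicostis & Charalambous, 2014). A *state* is a pair $(i,r)$ with $0\le r\le\tau$, and $i$ is its *location*. State $(i,0)$ is the real node $i$, and $(i,r)$ holds what will reach $i$ in $r$ rounds.

Round $k$ leads from time $k$ to time $k+1$. In it, the content of $(i,r)$ moves to $(i,r-1)$ for $r\ge1$. Each real node keeps a fraction of its content and sends the rest, and a message to $j$ with delay $r$ enters $(j,r)$. This defines a column-stochastic matrix $P^k$. We write $A_{s,K}=P^{s+K-1}\cdots P^s$.

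We view these matrices as the transition laws of a *token*. The sequence of edges along which the token is sent is its *route*.

**Norms.** For a vector $\mu$ on states, set
$$\hat\mu(i)=\sum_r|\mu(i,r)|,\qquad \|\mu\|_p=\Big(\frac1n\sum_i\hat\mu(i)^p\Big)^{1/p},\qquad p'=\frac p{p-1}.$$
Then $\|\mu\|_1\le\|\mu\|_p\le n^{1/p'}\|\mu\|_1$ and $\|P^k\mu\|_1\le\|\mu\|_1$. We call $\mu$ *zero-sum* if its entries add up to zero.

**Push-sum.** Real nodes start with $x^0_i=y_i$ and $w_i^0=1$, and virtual nodes start empty. Both vectors are multiplied by $P^k$ in round $k$. Node $i$ estimates the mean $\bar y$ by $z_i^k=x_i^k/w_i^k$. The error $e^k=x^k-\bar yw^k$ is zero-sum, and it equals $w_i^k(z_i^k-\bar y)$ at node $i$.

## 3. Overlap Gradient Push on One-Peer Schedules

A *one-peer schedule* is a sequence of permutations $\pi_k$ of the nodes. In round $k$, node $i$ sends a fraction $b$ of its content to $\pi_k(i)$. Unless stated otherwise, $b=1/2$. A *delay pattern* assigns a delay in $\{0,\dots,\tau\}$ to every message.

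The *averaging time* $T(\varepsilon)$ of a schedule is the least $K$ such that $\|e^K\|_1\le\varepsilon\|e^0\|_1$ for all inputs and all delay patterns. We compare two schedules.

- **Exponential schedule.** Here $n=2^m$ and $\pi_k(i)=i+2^{k\bmod m}\bmod n$.
- **Random schedule of period $D$.** Draw independent uniform permutations $\pi_0,\dots,\pi_{D-1}$ once, and use them cyclically. The edges $i\to\pi_t(i)$, labeled by $t$, form a directed multigraph $G_{n,D}$.

**Gradient steps.** OSGP interleaves push-sum with SGD:
$$x^{k+1}=P^k(x^k-\gamma g^k),\qquad w^{k+1}=P^kw^k. \tag{1}$$
Here $g_i^k$ is a stochastic gradient of $f_i$ at $z_i^k$, and $g^k$ vanishes on virtual nodes. We write $\bar x^k$ for the sum of $x^k$ over all states, divided by $n$. The case $\tau=1$ is the 1-OSGP method of Assran et al. (2019).

## 4. Theoretical Guarantees

Throughout, "with high probability" refers to the permutations, as $n\to\infty$. All proofs are in Appendix A. We begin with the exponential schedule.

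**Theorem 1.** *Consider the exponential schedule with $\tau=1$.*

*(a) If the delay depends only on the round, then $\|e^k\|_1\le n\,(3/4)^{\lfloor k/(m+2)\rfloor}\|e^0\|_1$.*

*(b) There is an absolute constant $c>0$ with the following property. For all large $n$, there are inputs $y_i=\pm1$ with mean zero and a delay pattern such that*
$$\|e^k\|_1\ge(1-n^{-c})\|e^0\|_1\qquad\text{for all }k\le n^c.$$
*Moreover, at each time $m\le k\le n^c$, at least half of the nodes have $w_i^k\le n^{-c}$.*

*(c) For fixed $\varepsilon\in(0,1)$, $T(\varepsilon)=n^{\Theta(1)}$.*

The obstruction is therefore the variation of the delays across nodes. The experiments of Assran et al. (2019) use a uniform delay and fall under part (a), while their theory also covers the pattern in part (b). Our proof gives only $c=10^{-5}$, so part (b) is an asymptotic statement.

The positive result allows the adversary more than delays. An *$(\alpha,B,\tau)$-execution* on a digraph is any sequence $(P^k)$ whose messages follow the edges and which satisfies three conditions.

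1. (Self-weight) In each round, each node keeps at least a fraction $\alpha>0$ of its content.
2. (Activation) In any $B$ consecutive rounds, each edge carries at least one message containing a fraction $\alpha$ or more of the sender's content.
3. (Delay) All delays are at most $\tau$.

The random schedule of period $D$, with any delay pattern, is a $(\min(b,1-b),D,\tau)$-execution on $G_{n,D}$.

**Theorem 2.** *Fix $D\ge2$. With high probability, $G_{n,D}$ has the following property. For every $(\alpha,B,\tau)$ there are $p>1$, $C$ and $q<1$, depending only on $(D,\alpha,B,\tau)$, such that every $(\alpha,B,\tau)$-execution satisfies*
$$\|A_{s,k}\,\mu\|_p\le Cq^k\|\mu\|_p\qquad\text{for all }s,k\text{ and all zero-sum }\mu, \tag{2}$$
*and*
$$\max_i|z_i^k-\bar y|\le n^Cq^k\max_i|y_i-\bar y|.$$

Degree two thus suffices for logarithmic averaging time. A longer period also achieves the best leading constant. Let $H(b)=-b\ln b-(1-b)\ln(1-b)$.

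**Theorem 3.** *Fix $\tau\ge0$ and $b,\varepsilon\in(0,1)$, and let $h=H(b)/(1+b\tau)$.*

*(a) Every one-peer schedule has $T(\varepsilon)\ge(1-o(1))\ln n/h$.*

*(b) For every $\kappa>0$ there is a constant $D$ such that, with high probability, the random schedule of period $D$ has $T(\varepsilon)\le(1+\kappa)\ln n/h$.*

For $b=1/2$ the optimum is $(1+\tau/2+o(1))\log_2n$. Part (a) uses only the uniform delay $\tau$. On a good schedule, irregular delays therefore cost nothing more to first order.

One can also tune $b$. Let $\varphi_\tau>1$ solve $\varphi_\tau^{\tau+1}=\varphi_\tau^\tau+1$. The choice $b=\varphi_\tau^{-\tau-1}$ gives $h=\ln\varphi_\tau$. This matches the time that *any* protocol with one message per node per round needs to broadcast a single value under delay $\tau$, since the number of informed nodes obeys $N_k\le N_{k-1}+N_{k-\tau-1}$ (Bar-Noy & Kipnis, 1994).

For optimization we use the smoothness and variance assumptions of Assran et al. (2019).

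1. (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.
2. (Noise) Given the past, the $g_i^k$ are independent and unbiased, with variance at most $\sigma^2$.
3. (Heterogeneity) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Theorem 4.** *Let $\tau=1$ and $b=1/2$. There are absolute constants $D,c,C>0$ such that, with high probability, the following holds for the random schedule of period $D$ and every fixed delay pattern. If all nodes start at $\bar x^0$ and $\gamma\le c/(L\sqrt n)$, then*
$$R_K:=\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\le\frac{4(f(\bar x^0)-f^*)}{\gamma K}+\frac{2L\gamma\sigma^2}{n}+CL^2\gamma^2(\sigma^2+\zeta^2),$$
*and*
$$\frac1K\sum_{k<K}\mathbb E\Big(\frac1n\sum_i\|z_i^k-\bar x^k\|\Big)^2\le C\gamma^2(\sigma^2+\zeta^2+R_K). \tag{3}$$

With $\gamma=\sqrt{n/K}$, this gives $R_K=O(1/\sqrt{nK})$ as soon as $K\gtrsim n^3$. The corresponding condition in Assran et al. (2019) is $K\gtrsim n^3C^4/(1-q)^4$, where their constants $C$ and $1/(1-q)$ are exponential in the diameter.

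Bound (3) controls the mean parameter deviation, and it fails for the exponential schedule. To see this, take $d=1$, additive noise $\pm\sigma$, and the pattern of Theorem 1(b). The latest noise at node $i$ enters $z_i^k-\bar x^k$ with coefficient $-\gamma(1/(2w_i^k)-1/n)$. The expected mean deviation is therefore at least $n^c\gamma\sigma/8$ for $m\le k\le n^c$.

Finally, Theorem 2 needs directed edges, and the averaging time cannot be polynomial in $\tau$.

**Proposition 5.** *(a) On every connected symmetric graph of maximum degree $D$, some $(1/(4D),1,0)$-execution needs $n^{\Omega(1/\log D)}$ rounds to halve the error, for large $n$.*

*(b) For $n\ge2$, $\tau\ge1$ and $b=1/2$, every one-peer schedule has $T(1/2)\ge2^{\tau/2-2}$.*

## 5. Related Work

The standard analyses of push-sum with changing graphs or delays bound from below the weight of one path between each pair of nodes (Hadjicostis & Charalambous, 2014; Nedić & Olshevsky, 2015; Assran & Rabbat, 2018; Spiridonoff et al., 2020). The resulting times are exponential in $n$ or in the diameter. Recent work designs mixing matrices for SGP (Nguyen & He, 2026) and bounds the rate of push-sum under Markovian message passing (Gerencsér & Kornyik, 2026). To our knowledge, no rate independent of $n$ was known in the worst-case model on any family of bounded degree.

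Ying et al. (2021) analyze decentralized SGD on the exponential graph. Song et al. (2022) construct one-peer schedules with a rate independent of $n$ and transient time $O(n^3)$, and Ding et al. (2023) obtain exact averaging for general $n$. These works assume that messages are on time. Theorems 2 and 4 recover the first two guarantees under adversarial delays. If nodes know $\tau$ and tag their messages, they can instead buffer each message until its delay is exactly $\tau$. Our results concern the protocol without that modification.

Sharp bounds for time-inhomogeneous chains usually require a common stationary law (Sauerwald & Zanetti, 2019) or marginals that stay comparable to a fixed law (Saloff-Coste & Zúñiga, 2009). We assume neither. Olesker-Taylor et al. (2024) prove that undirected expanders tolerate small Lipschitz changes of their edge weights but not large ones. Proposition 5(a) adapts their counterexample, and Theorem 2 shows that random digraphs tolerate any bounded bias. Theorem 3 is an adversarial analogue of the entropic mixing time of Bordenave et al. (2018).

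The closest precedent for our method is Doron et al. (2023). They use an $\ell_p$ norm with $p$ near one to show that adversarial walks on lossless expanders reach a constant entropy deficiency. We borrow that potential. Our spreading lemma works at degree two, where it replaces lossless expansion by splitting walks at a turning point, in the spirit of Haagerup (1979). We then pass from spreading to consensus by the two-norm argument of Hairer & Mattingly (2011).

## 6. Conclusion

The logarithmic averaging time of the exponential graph does not survive the delays allowed by OSGP. A periodic schedule of random permutations does survive them, with an optimal leading constant. Our results are asymptotic: the exponent in Theorem 1 is small, and the proof of Theorem 4 needs a period of several hundred. The true exponent, an explicit robust schedule, and Theorem 4 for $\tau>1$ remain open.

---

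# Supplementary Material

## A. Proofs of Theoretical Guarantees

Section A.1 establishes two properties of the random graph. Section A.2 proves the spreading and contraction lemmas, and Section A.3 proves the main results. Constants denoted $C$ may change between lines, but never depend on $n$, $d$ or the execution.

**Preliminary results.** Let $\Pi_t$ be the matrix that moves mass from $i$ to $\pi_t(i)$. We use the following facts.

- *Schur's bound.* A nonnegative matrix with column sums at most $a_1$ and row sums at most $a_\infty$ has $\ell_p$ operator norm at most $a_1^{1/p}a_\infty^{1/p'}$.
- *Friedman (2008).* With high probability, $\Pi_0+\Pi_0^\top+\Pi_1+\Pi_1^\top$ has norm at most $2\sqrt3+o(1)<3.5$ on $\mathbf 1^\perp$.
- *Bordenave & Collins (2019, Theorem 3).* The norm on $\mathbf 1^\perp$ of a fixed polynomial in the $\Pi_t$ converges in probability to the norm of the same polynomial in the regular representation of the free group.
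- *Haagerup (1979).* In that representation, a combination of reduced words of length $\ell$ has norm at most $\ell+1$ times the Euclidean norm of its coefficients.

We also use an elementary path bound. Consider an $(\alpha,B,\tau)$-execution, and suppose that node $v$ can be reached from the token's location along at most $R$ edges. Then
$$\Pr(\text{the token is at the real node }v\text{ after }K\text{ rounds})\ge\alpha^K\quad\text{for all }K\ge\tau+R(B+\tau). \tag{4}$$
Indeed, the token first arrives within $\tau$ rounds. It can then cross each edge within $B+\tau$ rounds and finally wait at $v$. Each round costs a factor of at least $\alpha$.

### A.1 Properties of the Random Graph

**Lemma 6.** *Fix $D\ge2$. There are constants $\eta_M>0$ such that, with high probability, $G_{n,D}$ has both of the following properties.*

*(S) For every integer $M\ge1$, each set $U$ of at most $\eta_Mn$ vertices spans at most $(1+1/M)|U|$ edges.*

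*(E) Each vertex set of density $a$, together with its out-neighbors, has density at least $a+a(1-a)/8$.*

*Proof.* Let $|U|=u$. Any $t$ specified edges with tails in $U$ all end in $U$ with probability at most $(u/n)^t$. For one value of $M$, (S) therefore fails with probability at most
$$\sum_{1\le u\le\eta_Mn}\Big(\frac{en}u\Big)^u2^{Du}\Big(\frac un\Big)^{(1+1/M)u}=\sum_{1\le u\le\eta_Mn}\Big(e2^D(u/n)^{1/M}\Big)^u .$$
If $e2^D\eta_M^{1/M}\le1/2$, this tends to zero by dominated convergence. Choose $n_M$ such that it is at most $2^{-M}$ for $n\ge n_M$. Decrease $\eta_M$ below $1/n_M$, so that the claim is vacuous for smaller $n$. The sum of the failure probabilities over $M$ then tends to zero as well.

For (E), Friedman's theorem shows that at least $na(1-a)/2$ edges of $\pi_0$ and $\pi_1$ cross the boundary of the set. Exactly half of the crossing edges leave the set, and each vertex receives at most two of them. ∎

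Property (E) implies that the directed diameter is $O(\log n)$.

### A.2 Spreading and Contraction

**Lemma 7 (Spreading).** *Assume (S). Fix $K\ge1$, $p>1$ and $\delta,\rho,\xi\in[0,1]$ with $\delta D^{p-1}\le1$. Suppose that, from every state at time $s$, the route during the next $K$ rounds satisfies two conditions.*

*(i) It begins with any given walk of length $j$ with probability at most $\delta^j$.*

*(ii) There is an event of probability at least $1-\xi$ such that, for each walk, the probability that this event holds and the route equals that walk is at most $\rho$.*

*Then, for every $\mu$,*
$$\|A_{s,K}\mu\|_p\le\theta\|\mu\|_p+C\|\mu\|_1,\qquad\theta=(K+2)^2\rho^{1/p'}+\xi D^{(K+1)/p'}, \tag{5}$$
*where $C$ depends only on $D$ and $K$.*

*Proof.* We may assume $\mu\ge0$. Start a token at location $u$ in a state drawn in proportion to $\mu(u,\cdot)$, or in any state there if $\hat\mu(u)=0$. Conditions (i) and (ii) persist under this mixture. Let $Q(v,u)$ be the probability that the token ends at location $v$, so that $\widehat{A_{s,K}\mu}=Q\hat\mu$.

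At most $N=D^{K+1}$ walks of length at most $K$ start at a given vertex, and at most $N$ end there. Put $\eta=\eta_{2K}$ and
$$S=\{u:\hat\mu(u)>N\|\mu\|_1/\eta\},\qquad\text{so that }|S|\le\eta n/N.$$
The vertices outside $S$ contribute at most $N^2\|\mu\|_1/\eta$ to each entry of $Q\hat\mu$. The part of $Q$ on which the event in (ii) fails has column sums at most $\xi$ and row sums at most $N\xi$. Its norm is therefore at most $\xi N^{1/p'}$. It remains to bound the part $Q^*$ with columns in $S$ on which the event holds.

*Assigning edges to vertices.* Let $U$ be the set reachable from $S$ in at most $K$ steps. Then $|U|\le\eta n$. Put $\epsilon=1/(2K)$. By (S), each set $F$ of edges within $U$ touches at least $|F|/(1+\epsilon)$ vertices.

By max-flow min-cut, we can divide a weight $1/(1+\epsilon)$ per edge among its endpoints so that each vertex receives at most one. This is a fractional matching in the bipartite edge–vertex incidence graph, and hence a convex combination of matchings.

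We obtain a random partial assignment of edges to endpoints in which each vertex owns at most one edge, and each edge is owned with probability $1/(1+\epsilon)$. For any walk of length at most $K$ from $S$, all of its edges are owned with probability at least $1-K\epsilon=1/2$.

*Splitting the walks.* Fix an assignment. Call an owned edge *forward* if its tail owns it, and *backward* otherwise. A backward edge cannot be followed by a forward edge, because the vertex between them would own both. A fully owned walk of length $\ell$ thus consists of $j$ forward edges followed by $\ell-j$ backward edges. Let $Q_{j,\ell}$ be the contribution of these walks to $Q^*$.

Each vertex has at most one forward out-edge. The starting vertex therefore determines the first $j$ edges, and $Q_{j,\ell}$ has column sums at most $\delta^j$ by (i).

Each vertex has at most one backward in-edge. The final vertex therefore determines the last $\ell-j$ edges. This leaves at most $D^j$ walks, and the row sums are at most $D^j\rho$ by (ii).

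Schur's bound now gives
$$\|Q_{j,\ell}\|_{p\to p}\le(\delta D^{p-1})^{j/p}\rho^{1/p'}\le\rho^{1/p'}.$$
Entrywise, $Q^*\le2\,\mathbb E\sum_{0\le j\le\ell\le K}Q_{j,\ell}$. Hence $\|Q^*\|_{p\to p}\le(K+1)(K+2)\rho^{1/p'}$. ∎

**Lemma 8 (Contraction).** *Assume (E). Suppose that an $(\alpha,B,\tau)$-execution satisfies*
$$\|A_{s,K}\mu\|_p\le\tfrac12\|\mu\|_p+C_0\|\mu\|_1$$
*for all $\mu$ and all multiples $s$ of $K$, where $p>1$ and $C_0\ge1$. Then (2) holds, and $\|w^k\|_p\le C$ for all $k$. The constants depend only on $D,\alpha,B,\tau,p,K,C_0$.*

*Proof.* One round increases $\|\cdot\|_p$ by a factor of at most $D+1$. It therefore suffices to consider times that are multiples of $K$. With $C_1=2C_0$, iteration shows that any product $A$ over one or more blocks of $K$ rounds satisfies
$$\|A\mu\|_p\le\tfrac12\|\mu\|_p+C_1\|\mu\|_1. \tag{6}$$
This bounds $\|w^k\|_p$.

Suppose that $\mu\neq0$ is zero-sum and $\|\mu\|_p\le4C_1\|\mu\|_1$. Let $\nu$ be its positive or negative part. Then $\|\nu\|_1=\|\mu\|_1/2$ and $\|\nu\|_p\le8C_1\|\nu\|_1$. By Hölder's inequality, the set $\{\hat\nu\ge\|\nu\|_1/2\}$ has density at least $(16C_1)^{-p'}$. By (E), at least three quarters of the nodes can be reached from this set within a constant number $R$ of steps.

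Fix a multiple $K'\ge\tau+R(B+\tau)$ of $K$, and let $A$ span $K'$ rounds. By (4), $A\nu$ is at least $\alpha^{K'}\|\mu\|_1/4$ at each of these nodes. At least half of all nodes satisfy this for both parts of $\mu$. The two parts cancel there, so
$$\|A\mu\|_1\le(1-a)\|\mu\|_1,\qquad a=\alpha^{K'}/4. \tag{7}$$

Define $\mathcal N(\mu)=\|\mu\|_1+\lambda\|\mu\|_p$ with $\lambda=a/(2C_1)$. In the case just treated, (6) and (7) give $\mathcal N(A\mu)\le(1-a/2)\mathcal N(\mu)$. In the remaining case, $\|\mu\|_p>4C_1\|\mu\|_1$, so (6) gives $\|A\mu\|_p\le\frac34\|\mu\|_p$. Then
$$\mathcal N(A\mu)\le\mathcal N(\mu)-\frac\lambda4\|\mu\|_p\le\Big(1-\frac\lambda{4(1+\lambda)}\Big)\mathcal N(\mu).$$
Since $\lambda\|\mu\|_p\le\mathcal N(\mu)\le(1+\lambda)\|\mu\|_p$, iteration proves (2). ∎

### A.3 Proofs of the Main Results

#### A.3.1 Proof of Theorem 1

Label the nodes $0,\dots,n-1$. A *sweep* consists of $m$ consecutive rounds with hops $2^0,\dots,2^{m-1}$.

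**Part (a).** The dynamics commute with rotations. They split into one two-state system for each character $\chi$ of $\mathbb Z_n$, and each round acts on that system by a matrix with absolute column sums at most one. The trivial character has zero initial data.

For nontrivial $\chi$, some $t<m$ has $\chi(2^t)=-1$. Consider three consecutive rounds whose middle hop is $2^t$. From either state, the trajectories "never sent" and "sent only in the middle round" each have probability at least $1/8$. Both end at a real node, and they have opposite signs. The three-round matrix thus has absolute column sums at most $3/4$.

Such a triple occurs in any $m+2$ consecutive rounds. Fourier inversion gives (a).

**Part (b).** We choose the delays so that a token keeps copying one bit of information between the low and high digits of its location.

*Steering three bits.* A *chunk* is a group of three consecutive bit positions, with content in $\mathbb Z_8$. Its three rounds offer increments $1$, $2$ and $4$. Define the score
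$$(\psi(0),\dots,\psi(7))=(1,0,2,0,0,1,1,1).$$
Suppose that the token is at a real node when these rounds begin. Without delays, the final content is uniform and the mean score is $3/4$.

To *steer* the chunk, delay a first-round message if the sender's chunk content is $1$. Delay a second-round message if that content lies in $Z=\{0,3,5,6\}$. Delay nothing in the third round. The token is then at a real node when the three rounds end.

We claim that steering gives a mean score of at least $7/8$ from every initial content $a$.

- Let $a\ne1$. After the first round the content $a'$ is $a$ or $a+1$, and at least one of these values lies in $Z$. For each such $a'\in Z$, the delay moves probability $1/8$ from outcome $a'+6$ to outcome $a'+2$. For all $a'\in Z$, we have $\psi(a'+2)-\psi(a'+6)=1$.
- Let $a=1$. The first-round delay moves probability $1/8$ from $4$ to $2$, and probability $1/8$ from $0$ to $6$. The mean score increases by $1/4$, and the token meets no second-round delay.

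This proves the claim. With or without steering, the lowest bit of the result is uniform. Later rounds of the same sweep leave the chunk unchanged.

*Writing a label.* Let $r=\lfloor m/12\rfloor$. The *low block* consists of the lowest $6r$ bits, and the *high block* consists of the highest $6r$ bits. Each has $2r$ chunks, numbered from the least significant. For a block content $Y$, put
$$\Psi(Y)=\sum_{j=1}^{2r}(-1)^j\psi(Y_j).$$
To *write* $\omega\in\{\pm1\}$ into a block, steer exactly the chunks with $(-1)^j=\omega$.

We have $\omega\Psi(Y)=\sum_j\omega(-1)^j(\psi(Y_j)-3/4)$. Given the past, $r$ of these terms have mean at least $1/8$, and the others have mean zero. Each lies in an interval of length two. By the Azuma–Hoeffding inequality, $\omega\Psi(Y)\ge r/16$ except with probability $e^{-r/1024}$.

Except with probability $2^{-\lfloor r/64\rfloor}$, one of the lowest $\lfloor r/64\rfloor$ chunks differs from $7$. In that case $|\Psi(Y+1)-\Psi(Y)|\le r/32$, with addition modulo $2^{6r}$.

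Call $Y$ *good* if both $\omega\Psi(Y)$ and $\omega\Psi(Y+1)$ are at least $r/32$. From any initial content, the written block is good except with probability
$$\beta=e^{-r/1024}+2^{-\lfloor r/64\rfloor}.$$

*The delay pattern.* Let $y_i=1$ for $i<n/2$ and $y_i=-1$ otherwise. Divide each sweep into a first phase of $m-6r$ rounds and a second phase of $6r$ rounds.

In a first phase, the *label* of node $i$ is the sign of $\Psi$ on the high block of $i$. In a second phase, it is the sign of $\Psi$ on the low block of $i$. Ties count as $+1$. As an exception, the label during the very first phase is $y_i$.

During the rounds of chunk $j$ of either block, node $i$ applies the steering rule exactly when its label is $(-1)^j$. All other messages are on time. Each delay depends only on the sender and the round, so this is a valid delay pattern.

*Tracking the token.* Start a token at a uniform node $i$, and let $\omega=y_i$. During a first phase it moves by less than $2^{m-6r}$, so its high block increases by at most one. During a second phase its low block is constant.

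Consequently, if the block being read is good at the start of a phase, every location visited in that phase has label $\omega$. The value $\omega$ is then written into the other block. In the very first phase the same conclusion holds unless the initial high block is $2^{6r-1}-1$ or $2^{6r}-1$.

By induction, the token's location at time $k$ has label $\omega$ except with probability $\epsilon_k=2^{1-6r}+k\beta$. On the same event, if $k\ge m$, the block being read has $|\Psi|\ge r/32$.

For each state, $x^k$ equals $n\,\mathbb E[\omega\,\mathbf 1\{\text{the token is there}\}]$. Since $\bar y=0$,
$$\|e^k\|_1=\|x^k\|_1\ge\mathbb E[\omega\cdot\text{label at time }k]\ge1-2\epsilon_k,\qquad\|e^0\|_1=1.$$

By Hoeffding's inequality, the nodes with $|\Psi|\ge r/32$ on a given block have density at most $2e^{-r/4096}$. This is at most $1/4$ for large $n$. For $k\ge m$, the remaining nodes carry total weight at most $n\epsilon_k$, so at most $n/4$ of them have weight above $4\epsilon_k$.

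With $c=10^{-5}$ and $n$ large, $4\epsilon_k\le n^{-c}$ for all $k\le n^c$. This proves (b).

**Part (c).** The lower bound follows from (b). For the upper bound, consider four sweeps. A token can realize any displacement by using its odd-position bits in the first sweep and its even-position bits in the third.

This trajectory is never sent in the initial round or in two consecutive rounds, so it is available under every delay pattern. It has probability at least $2^{-4m}=n^{-4}$ and ends at a real node. Every four sweeps therefore contract zero-sum vectors in $\|\cdot\|_1$ by a factor $1-n^{-3}$. ∎

#### A.3.2 Proof of Theorem 2

Assume (S) and (E), and put $\delta=1-\alpha^B$. From a real node, the token takes any specified out-edge as its next edge, within $B$ rounds, with probability at least $\alpha^B$. Since $D\ge2$, no edge is taken next with probability above $\delta$. This is condition (i) of Lemma 7.

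For the same reason, in each window of $B+\tau$ rounds the token departs from any prescribed walk with conditional probability at least $\alpha^B$. Condition (ii) thus holds with $\xi=0$ and $\rho=\delta^{\lfloor K/(B+\tau)\rfloor}$.

Choose $p>1$ with $\delta D^{p-1}\le1$. Then choose $K$ so large that $\theta\le1/2$ in (5). Lemma 8 gives (2).

Let $R=O(\log n)$ be the diameter and $K_R=\tau+R(B+\tau)$. We have $w_i^k\ge\alpha^k$ for all $k$, and (4) gives $w_i^k\ge n\alpha^{K_R}$ for $k\ge K_R$. Hence $w_i^k\ge n^{-C}$ at all times. The last claim follows from $|z_i^k-\bar y|\le n\|e^k\|_1/w_i^k$. ∎

#### A.3.3 Proof of Theorem 3

Whenever the token begins a round at a real node, it makes a *decision* to stay or to be sent. Under every delay pattern, the successive decisions are independent, with sending probability $b$. Staying takes one round, and being sent takes at most $1+\tau$ rounds.

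**Part (a).** Delay every message by $\tau$. By induction, every message has weight at most $b$, and every state has weight at most one. Put input $n$ at one node and zero elsewhere, so that $\bar y=1$.

Fix $\kappa\in(0,1)$ and let $K=\lfloor(1-\kappa)\ln n/h\rfloor$. Apply the law of large numbers to a token started at that node. With probability $1-o(1)$, its state at time $K$ is determined by its first $(1+o(1))K/(1+b\tau)$ decisions, and that string has probability $e^{-(1+o(1))hK}\ge n^{-1+\kappa/2}$.

Thus $x^K$ has mass $(1-o(1))n$ on a set of $o(n)$ states, where $w^K$ has mass $o(n)$. It follows that $\|e^K\|_1\ge2-o(1)$, whereas $\|e^0\|_1\le2$.

**Part (b).** Choose $\kappa_0\in(0,1/3)$ with $(1-3\kappa_0)^{-1}<1+\kappa$. Let $K$ be a large constant, and set $D=K$ and $p'=\sqrt K$. We check the hypotheses of Lemma 7.

A token at a real node leaves in the current round with probability $b$, and in the following round with probability $b(1-b)$. These rounds use different edges. So (i) holds with $\delta=1-b(1-b)$. For large $K$, we also have $\delta D^{p-1}\le1$.

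Let $N=\lfloor(1-\kappa_0)K/(1+b\tau)\rfloor$. Consider the event that the fraction of sends among the first $N$ decisions is within a sufficiently small fixed tolerance of $b$. By Hoeffding's inequality, it fails with probability at most $\xi=2e^{-c_0K}$, where $c_0>0$ is independent of $K$. On this event, and for large $K$, these decisions are completed within $K$ rounds, and their string has probability at most $\rho=e^{-(1-2\kappa_0)hK}$.

Each permutation is used once in $K$ consecutive rounds. The starting state and the labeled route therefore determine the sending times, and hence the decisions. This proves (ii).

For large $K$, Lemma 7 now gives
$$\theta\le(K+2)^2e^{-(1-2\kappa_0)h\sqrt K}+2e^{-c_0K}K^{(K+1)/\sqrt K}\le e^{-(1-3\kappa_0)h\sqrt K}\le\tfrac12 .$$
Take $j=\lceil\ln n/((1-3\kappa_0)hK)\rceil$, so that $\theta^j\le n^{-1/p'}$. Iterating (5),
$$\|e^{jK}\|_p\le n^{-1/p'}\|e^0\|_p+2C\|e^0\|_1\le(1+2C)\|e^0\|_1 .$$
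By Lemma 8, a further $O(1+\log(1/\varepsilon))$ rounds suffice. ∎

#### A.3.4 Proof of Theorem 4

We bound one period of the dynamics from above and from below by operators that do not depend on the delays.

Encode a trajectory during a period by $\mathbf u\in\{0,1\}^D$, where $u_t=1$ if the token is sent in round $t$. Its location is moved by $\Pi_{\mathbf u}=\Pi_{D-1}^{u_{D-1}}\cdots\Pi_0^{u_0}$. These are distinct reduced words of length at most $D$. By the results of Bordenave–Collins and Haagerup, any fixed nonzero family of coefficients satisfies, with high probability,
$$\Big\|\sum_{\mathbf u}a_{\mathbf u}\Pi_{\mathbf u}\Big\|_{\mathbf 1^\perp}\le(D+1)^2\Big(\sum_{\mathbf u}a_{\mathbf u}^2\Big)^{1/2}. \tag{8}$$

**Upper bound on the dynamics.** In a round $t\ge1$, the token can be in transit only if $u_{t-1}=1$, and being in transit forces $u_t=0$. From any starting state, the probability of $\mathbf u$ is therefore at most
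$$a_{\mathbf u}=\prod_{t=1}^{D-1}\begin{cases}1,&(u_{t-1},u_t)=(1,0),\\ 1/2,&\text{otherwise.}\end{cases}$$
The transfer matrix for $a_{\mathbf u}^2$ is $\begin{pmatrix}1/4&1/4\\1&1/4\end{pmatrix}$, with eigenvalues $3/4$ and $-1/4$. Hence $\sum a_{\mathbf u}^2=O((3/4)^D)$.

For large $D$, (8) shows that $U=\sum a_{\mathbf u}\Pi_{\mathbf u}$ has norm at most $1/2$ on $\mathbf 1^\perp$. It multiplies constant vectors by at most $2^D$. The product $A$ over a period satisfies $\widehat{A\mu}\le U\hat\mu$, and so
$$\|A\mu\|_2\le\tfrac12\|\mu\|_2+2^D\|\mu\|_1 .$$
Lemma 8 gives (2) with $p=2$, together with $\|w^k\|_2\le C$.

**Lower bound on the weights.** Consider the words that begin and end with $0$ and contain no two adjacent ones. Their number is $N=\Theta(\varphi^D)$, where $\varphi=(1+\sqrt5)/2$. From any state and under any delays, each has probability at least $2^{-D}$ and ends at a real node.

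Let $V$ be the average of their matrices $\Pi_{\mathbf u}$, and put $\beta=2^{-D}N<1$. By (8), $V$ has norm at most $\lambda=(D+1)^2N^{-1/2}$ on $\mathbf 1^\perp$. Since $\varphi^3>4$,
$$\lambda/\beta=(D+1)^2\,2^DN^{-3/2}\longrightarrow0\qquad(D\to\infty).$$
Fix $D$ large enough for the preceding step and for $\lambda\le\beta/2$.

Let $v_j$ be the vector of weights at the real nodes at time $jD$. Then $v_{j+1}\ge\beta V\hat w^{jD}\ge\beta Vv_j$, and therefore
$$v_j\ge\beta^\ell V^\ell\hat w^{(j-\ell)D}\qquad(1\le\ell\le j).$$
The vector $\hat w^{(j-\ell)D}$ has mean one and norm at most $C$. By Chebyshev's inequality, the fraction of nodes with $v_j(i)<\beta^\ell/2$ is at most $4C^2\lambda^{2\ell}$. For $\ell>j$ there are no such nodes, because $v_j\ge\beta^j\mathbf 1$. Summing over these levels,
$$\frac1n\sum_iv_j(i)^{-2}\le4\beta^{-2}+\sum_{\ell\ge1}4\beta^{-2\ell-2}\cdot4C^2\lambda^{2\ell}=O(1).$$
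Within a period, a weight decreases by a factor of at most $2^D$. Thus, for all $k$,
$$\frac1n\sum_i(w_i^k)^{-2}\le C. \tag{9}$$

**Consensus error.** For vector-valued arrays, define $\|\cdot\|_2^2$ by summing over coordinates, so that (2) still holds. Let $e^k=x^k-w^k\bar x^k$ and $\bar g^k=\frac1n\sum_ig_i^k$. By (1), $\bar x^{k+1}=\bar x^k-\gamma\bar g^k$ and
$$e^{k+1}=P^k\big(e^k-\gamma(g^k-w^k\bar g^k)\big),\qquad e^0=0.$$
The array $g^k-w^k\bar g^k$ is zero-sum, and its norm is at most $C\|g^k\|_2$. By (2) and Young's convolution inequality,
$$\sum_{k<K}\|e^k\|_2^2\le C\gamma^2\sum_{k<K}\|g^k\|_2^2. \tag{10}$$

Now $z_i^k-\bar x^k=e_i^k/w_i^k$. Applying (9), first with Cauchy–Schwarz and then to each weight separately, gives
$$\frac1n\sum_i\|z_i^k-\bar x^k\|\le C\|e^k\|_2,\qquad\frac1n\sum_i\|z_i^k-\bar x^k\|^2\le Cn\|e^k\|_2^2. \tag{11}$$
By the assumptions and the second bound in (11),
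$$\mathbb E\|g^k\|_2^2\le\sigma^2+3\zeta^2+3\,\mathbb E\|\nabla f(\bar x^k)\|^2+CL^2n\,\mathbb E\|e^k\|_2^2 .$$
Insert this into (10), and write $E_K=\frac1K\sum_{k<K}\mathbb E\|e^k\|_2^2$. Since $\gamma^2L^2n\le c^2$, the last term can be absorbed when $c$ is small. This leaves
$$E_K\le C\gamma^2(\sigma^2+\zeta^2+R_K). \tag{12}$$
Together with the first bound in (11), this proves (3).

**Descent.** For $\gamma\le1/L$, smoothness gives the usual inequality
$$\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)-\frac\gamma2\mathbb E\|\nabla f(\bar x^k)\|^2+\frac\gamma2\mathbb E\Big\|\nabla f(\bar x^k)-\frac1n\sum_i\nabla f_i(z_i^k)\Big\|^2+\frac{L\gamma^2\sigma^2}{2n}.$$
By the first bound in (11), the squared difference of gradients is at most $CL^2\|e^k\|_2^2$. Summing over $k$,
$$R_K\le\frac{2(f(\bar x^0)-f^*)}{\gamma K}+\frac{L\gamma\sigma^2}n+CL^2E_K .$$
Substitute (12), and decrease $c$ so that the coefficient of $R_K$ on the right is at most $1/2$. Rearranging proves the theorem. ∎

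#### A.3.5 Proof of Proposition 5

In both parts the input is $1$ at a node $u$, $-1$ at a node $v$, and zero elsewhere. The ratio $\|e^k\|_1/\|e^0\|_1$ is then the total variation distance between tokens started at $u$ and at $v$.

**Part (a).** Choose $u$ and $v$ at distance at least $\log_Dn-1$. They are the centers of disjoint balls of radius $R=\Omega(\log_Dn)$. Each non-central node in these balls sends $3/4$ of its content to a neighbor closer to the center. It splits the rest equally among itself and its other neighbors. All other nodes split uniformly among themselves and their neighbors.

Inside a ball, $3^{\text{distance to the center}}$ is a supermartingale between visits to the center. Each excursion therefore reaches distance $R$ with probability at most $3^{1-R}$. The distance between the two laws at time $k$ is at least $1-2k\,3^{1-R}$.

**Part (b).** Let $s=\lceil\tau/2\rceil$. Deliver all messages sent in rounds $js,\dots,(j+1)s-1$ at time $(j+2)s$. The delays are at most $2s-1\le\tau$. As an exception, deliver the first $s$ messages of node $u$ at time $s$.

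A token at a real node remains there for $s$ rounds with probability $2^{-s}$. Unless this happens, at the times $js$ with $j\ge1$ the token from $v$ is in transit exactly for odd $j$, and the token from $u$ exactly for even $j$. The distance at time $js$ is therefore at least $1-2j\,2^{-s}$. This exceeds $1/2$ whenever $j<2^{s-2}$. ∎
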